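\documentclass[acmsmall, screen, nonacm]{acmart}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Linear or Universal: A Dichotomy for Guaranteeing Worst-Case Services to Divisible Tasks on Convex Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a constant-capacity server, Xu and Andersland decide whether worst-case services can be guaranteed by comparing their spectra with the capacity, and show that the feasible schedules form a polytope. They leave open what replaces the spectrum when capacity is non-linear. We answer this for divisible tasks, when any number of flows may share each of $K$ classes and the class rates are confined to a convex region. If the region is a product of weighted simplices, their theory carries over. Every other region is universal: each compact convex set cut out by a recursively enumerable family of rational half-spaces is, up to affine isomorphism, the set of feasible schedules of some system of finite-state worst-case services. On a non-linear rational polytope, rational finite-state systems produce no other sets, and their schedulability is undecidable. A single link on which one flow has a peak-rate limit is already such a region.

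Approximation remains possible. On every region, a system that passes the spectral test is schedulable with $6\sqrt{K}$ times the capacity, and this order cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Which servers admit an exact theory of worst-case service guarantees? The constant-capacity server does. Xu and Andersland \cite{XA26} summarize each flow's guarantee by its spectrum, the most work it can demand within each interval. They prove that the guarantees can all be met exactly when the summed spectra fit within the capacity. A very small change to the server defeats this test.

\begin{example}\label{Ex:peak}
A link serves $2$ units of work per slot, and flow~$1$ alone is limited to $1$ unit per slot. Flow~$1$ starts with $2$ units due by the end of slot~$2$, and flow~$2$ with $2$ units due by the end of slot~$1$. Over every interval, the work demanded respects both limits. Yet flow~$2$ fills slot~$1$, and flow~$1$ cannot make up the loss in slot~$2$.
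\end{example}

One might expect a more refined test to repair this. In their extended exposition \cite{XA21}, Xu and Andersland single out general capacity models as the most interesting extension of their work, and trace the difficulty to the lack of an evident non-linear analogue of the spectrum. We show that no exact, computable analogue exists, even for this link. Our contributions are the following.

\begin{itemize}
\item {\bf Locating the Boundary:} The spectral test is exact on a convex capacity region if and only if the region is linear, that is, a product of weighted simplices.
\item {\bf Characterizing Flexibility:} On linear regions, feasible schedules form polytopes. On every other region, finite-state services realize an affine copy of each compact convex set that is cut out by a recursively enumerable family of rational half-spaces. With rational data on a polytope, they realize nothing else.
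\item {\bf Ruling Out Exact Tests:} On each fixed non-linear rational polytope, schedulability of rational finite-state systems is undecidable. No algorithm can even find feasible schedules for those that are schedulable.
\item {\bf Bounding the Spectrum's Error:} With $K$ classes, the spectral test underestimates the required capacity by a worst-case factor of $\Theta(\sqrt{K})$.
\end{itemize}

Throughout, tasks are divisible and a class may hold any number of flows. Universality and undecidability concern finite-state worst-case services, in which new arrivals may change when queued work is due. We do not claim them for the narrower min-plus services or service curves, or for unit-sized tasks.

\subsection{A Dichotomy}

Exact single-link tests go back to \cite{Liebeherr96, Georgiadis97} for delay bounds, and a test for service curves to \cite{Sariowan99}. On multiprocessors, no online scheduler is optimal for sporadic tasks \cite{Fisher10}, although online feasibility can be decided in discrete time by solving a finite game \cite{Bonifaci12}. For queueing networks, optimal control is EXP-complete \cite{Papadimitriou99}, and stability under a given priority policy can be undecidable \cite{Gamarnik09}. In those reductions, the network grows with the computation it simulates. Here the server is fixed in advance and may be any non-linear one.

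Our proof stores a vector of real numbers in the backlogs of many flows. The scheduler commits to this vector, and the flows may then test it against a linear inequality, as a verifier would in an interactive proof. The obstacle is that flows act independently, so they cannot agree on which inequality to test. Our main device removes this obstacle. Any bend in the boundary of the region makes work cheaper in some slots than in others. One flow can use these prices to ensure that any other flow that disagrees with it only helps the scheduler. The tests then enforce a switched linear system. Undecidability for such systems is known \cite{Blondel00}, as is the encoding of Diophantine equations in matrix products \cite{Bell08}, which we adapt to obtain arbitrary convex sets.

\subsection{Two Approximations}

For the $O(\sqrt{K})$ bound, we normalize the region at its proportionally fair point \cite{Kelly97} and schedule earliest-deadline-first (EDF) under two kinds of rate caps. The analysis follows the carry-in arguments used for multiprocessor EDF \cite{Phillips02, Baker03}. We also note that rational finite-state systems with bounded backlog can be handled on rational polytopes by a finite game, as in \cite{Bonifaci12}, given any positive capacity margin.

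Section~\ref{S:model} sets up the model, and Section~\ref{S:dichotomy} states the dichotomy. Section~\ref{S:games} represents convex sets by games, and Section~\ref{S:simulation} simulates these games on a non-linear server. Section~\ref{S:approx} gives the approximations. The proofs are in the appendices.

\section{The Service Model}\label{S:model}

Time is divided into slots $t=1,2,\ldots$. Each of finitely many flows belongs to one of $K$ classes. In each slot, work arrives, and the scheduler then selects a real amount of each flow's queued work to serve. The $K$ class totals must lie in the \emph{capacity region} $\mb{C}\subset\mb{R}_+^K$. This region is compact and convex, has non-empty interior, and contains $x'$ whenever $0\le x'\le x\in\mb{C}$. The scheduler is \emph{causal}: it knows only the arrivals so far.

A \emph{cumulative vector} is a non-decreasing real sequence whose $0$th entry is $0$. For a given flow, $q_t$ and $d_t\le q_t$ denote the work that has arrived and been served by the end of slot~$t$. Their difference is the flow's \emph{backlog}.

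\begin{definition}
A \textbf{worst-case service} maps each $\bs{q}$ in a non-empty set of admissible arrival vectors to a cumulative vector $\bs\psi(\bs{q})\le\bs{q}$. It is guaranteed if $\bs{d}\ge\bs\psi(\bs{q})$. A \textbf{system} assigns one such service to each flow. It is \textbf{schedulable} if a causal scheduler guarantees all the services for every combination of admissible arrivals. Given the first slot's arrivals, the \textbf{feasible set} consists of the first-slot schedules from which a causal scheduler can guarantee all the services.
\end{definition}

To pose algorithmic questions, we need services with finite descriptions.

\begin{definition}
A \textbf{finite-state service} is given by a finite directed graph with an initial node and no dead ends. Each edge is labeled with an amount that arrives and an amount that falls due. Edges leaving the same node have distinct arrival labels. Along any path from the initial node, the total due never exceeds the total arrived. Each infinite such path defines an admissible $\bs{q}$ and its $\bs\psi(\bs{q})$ by summing labels. The service is \textbf{rational} if its labels are.
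\end{definition}

In \cite{XA26}, services are defined on all arrival vectors. A finite-state service takes that form if nothing more falls due once the arrivals leave the graph. This does not affect schedulability, since the scheduler can pretend that such a flow continues along some path.

\section{Linear and Non-Linear Capacity}\label{S:dichotomy}

In this section, we first extend the results of \cite{XA26} to linear regions. We then identify a feature common to all other regions, and state its consequences.

\subsection{The Spectral Test}

As in \cite{XA26}, the \emph{spectrum} of a service consists of the values
\[
\lambda_{ij}:=\sup_{\bs{q}}\,(\psi_j(\bs{q})-q_i)^+,\qquad 0\le i\le j.
\]
Let $\Lambda_{ij}$ be the vector of class totals of these values. A system passes the \emph{spectral test} if
\begin{equation}\label{E:test}
\Lambda_{ij}\in(j-i)\,\mb{C}\qquad\text{for all } i<j.
\end{equation}

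\begin{definition}
$\mb{C}$ is \textbf{linear} if there are weights $w_k>0$ and a partition of the classes into groups such that $\mb{C}=\{x\ge0\mid \sum_{k\in G}w_kx_k\le1\text{ for each group }G\}$.
\end{definition}

The following is essentially the theory of \cite{XA26}, whose extension to weights is noted in \cite{XA21}.

\begin{theorem}\label{T:linear}
Every schedulable system passes the spectral test. If $\mb{C}$ is linear, the converse holds, and every feasible set is a possibly empty polytope. If $\mb{C}$ is also rational, schedulability of rational finite-state systems is decidable.
\end{theorem}

\subsection{Bends}

Choose two classes, $k$ and $\ell$, and fix the rates of all the others. When class~$\ell$ is served at rate~$y$, let $\varphi(y)$ be the largest rate available to class~$k$. This function is concave and non-increasing on its domain, $[0,y^*]$. We call these choices a \emph{bend} if $\varphi$ is not affine on $(0,y^*)$.

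\begin{theorem}\label{T:bend}
If $\mb{C}$ is not linear, it has a bend, and some system passes the spectral test without being schedulable. If $\mb{C}$ is also a rational polytope, the bend's fixed rates can be taken rational.
\end{theorem}

\subsection{Universality}

Call a compact set \emph{enumerable} if it is the intersection of a recursively enumerable family of rational closed half-spaces. Rational polytopes and the unit disk are enumerable. So is $[0,\theta]$ whenever $\theta$ is the limit of a computable decreasing sequence of positive rationals, even if $\theta$ is not computable. Our main result is the following.

\begin{theorem}\label{T:main}
Let $\mb{C}$ be non-linear, and let $\mb{G}\subseteq[0,1]^g$ be enumerable. There is a finite-state system, with only one possible vector of first-slot arrivals, whose feasible set is the image of $\mb{G}$ under an injective affine map.

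If $\mb{C}$ is a rational polytope, the system and the map are rational and can be computed from a program enumerating the half-spaces of $\mb{G}$. In this case, conversely, every feasible set of a rational finite-state system is enumerable.
\end{theorem}

Together, Theorems~\ref{T:linear} and \ref{T:main} leave no middle ground. On a rational polytope, either all feasible sets are polytopes, or they are as general as convexity and computability allow.

\begin{theorem}\label{T:undecidable}
Fix a non-linear rational polytope $\mb{C}$, and consider rational finite-state systems.
\begin{enumerate}
\item Schedulability is undecidable.
\item No algorithm, given a schedulable system, its first-slot arrivals, and a rational $\delta>0$, always returns a point within $\delta$ of the feasible set.
\end{enumerate}
\end{theorem}

So no per-flow summary, however it is defined, can support an exact and computable schedulability condition on such a region.

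\section{Linear Games}\label{S:games}

We pass from convex sets to scheduling through a game whose constraints bound sums of coordinates.

\begin{definition}
Let $N$ be a positive even integer. A \textbf{state} is a vector in $[0,1]^N$ whose entries sum to $N/2$. A \textbf{test} is a pair $(S,\beta)$, where $S$ is a subset of the $2N$ coordinates of a pair of states, and $\beta\in[0,N]$ is rational. A pair of states passes the test if its entries in $S$ sum to at most $\beta$. A \textbf{linear game} consists of three finite lists of tests, $\mc{T}_0$, $\mc{T}_1$, and $\mc{T}_2$.

A player opens with states $(z_0,z_1)$ that pass $\mc{T}_0$. For $r=1,2,\ldots$, an opponent announces a letter $v_r\in\{1,2\}$, and the player chooses a state $z_{r+1}$ such that $(z_r,z_{r+1})$ passes $\mc{T}_{v_r}$. The opening is \textbf{winning} if the player has a strategy for continuing forever.
\end{definition}

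\begin{theorem}\label{T:games}
From a program enumerating the half-spaces of $\mb{G}\subseteq[0,1]^g$, one can compute a linear game and a rational injective affine map that takes $\mb{G}$ onto the game's set of winning openings.
\end{theorem}

\section{Simulating Games on a Bend}\label{S:simulation}

In this section, we fix a bend and a linear game, and build a system whose feasible schedules are the winning openings. We set $v_0:=0$. We add four tests to each list: $(\emptyset,0)$, the test on all $2N$ coordinates with bound $N$, and the test on each state's coordinates with bound $N/2$. All pairs of states pass these.

\subsection{Prices}

The slope of $\varphi$ is monotone and not constant. So there are $y_-<y_0$ in $(0,y^*)$ and $0\le p<p'\le p''$ such that the convex, non-decreasing function
\[
h(y):=\varphi(y_0)-\varphi(y)
\]
has slopes at most $p$ near $y_-$, and slopes in $[p',p'']$ near $y_0$. Choose an integer
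\begin{equation}\label{E:J}
J\ge 5p''/(p'-p),\qquad\text{and let}\qquad R:=4NJ^3.
\end{equation}
Changing the unit of class~$\ell$'s work preserves ratios of slopes. By taking this unit small, we may assume that the slope bounds hold on $[y_--R,y_-+R]$ and $[y_0-R,y_0+R]$, and that both intervals lie in $(0,y^*)$.

Let $y_+:=y_0+R$, so that $h(y_+)>0$. Let $H$ be the maximum of $|h|$ on $[y_--R,y_+]$. Choose an integer $m$, and define $B$, by
\begin{equation}\label{E:mB}
m\,h(y_+)\ge(4N+2)H+p''R,\qquad B:=2m\,h(y_+)+(2N+1)\,h(y_-).
\end{equation}
Then $B\ge p''R$.

Each class other than $k$ and $\ell$ holds one flow, whose work arrives at the bend's fixed rate and is due at once. Class~$k$ holds one flow, the \emph{meter}. It receives $\varphi(y_0)\ge h(y_+)>0$ in every slot, and its service is $\psi_t=(t\varphi(y_0)-B)^+$. That is, its backlog, $Q_t$, must never exceed $B$. If $y_t$ is the total service to class~$\ell$ in slot~$t$, then
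\begin{equation}\label{E:meter}
Q_t\ge(Q_{t-1}+h(y_t))^+,
\end{equation}
with equality when the meter is served as much as possible. Work in class~$\ell$ thus has a high marginal price near $y_0$ and a low one near $y_-$.

\subsection{The Flows}

Class~$\ell$ holds a \emph{controller} and $2N$ \emph{data flows}. The data flows form two banks of $N$, one \emph{old} and one \emph{young}, and their backlogs will hold a pair of states. Slot~$1$ is followed by rounds $r=1,2,\ldots$, and the banks swap ages after each round. Table~\ref{Tab:round} lists a round's slots in order. The vote slots, in a fixed order, are labeled $(\omega,U)$ and $(\omega,V)$, two for each data flow~$\omega$.

\begin{table}[h]
\caption{The work that falls due from the controller in one round, and the nominal load $\hat y_t$ when it tests $(S,\beta)$. Here $\overline S$ is the complement of $S$.}\label{Tab:round}
\begin{tabular}{lcccc}
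\hline
Slots & Number & Continuing & Testing & $\hat y_t$\\
\hline
signal & $2$ & $y_0$ & $y_0$ & $y_0$\\
first ramp & $m$ & $y_0$ & $y_+$ & $y_+$\\
$U$ & $1$ & $y_0$ & $y_0-|S|-\beta$ & $y_0$\\
$V$ & $1$ & $y_0$ & $y_--|\overline S|-(N-\beta)$ & $y_-$\\
vote $(\omega,b)$ & $4N$ & $y_0$ & $y_0-M^\omega$ if $b=b^\omega$, else $y_-$ & $y_0$ if $b=b^\omega$, else $y_-$\\
second ramp & $m$ & $y_0$ & $y_+$ & $y_+$\\
drain & $1$ & $y_0-NJ^3-N/2$ & $0$ & \\
load & $1$ & $y_0-N/2$ & $0$ & \\
\hline
\end{tabular}
\end{table}

\subsubsection*{\textup{[}Data Flows\textup{]}} In slot~$1$, each data flow receives one unit, which is not yet due. Let $M^\omega:=J$ while $\omega$'s bank is young, and $M^\omega:=J^2$ while it is old. In each round, a data flow does one of two things.
\begin{itemize}
\item It \emph{continues}. If it is young, nothing arrives or falls due. If it is old, it receives $J^3$ units in the drain slot, where all its work falls due. It then receives one unit, not yet due, in the load slot.
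\item It \emph{exits} at $b\in\{U,V\}$. It receives one unit in slot~$b$, where all its work falls due. It then receives $M^\omega$ units, due at once, in slot $(\omega,b)$. It receives nothing afterwards.
\end{itemize}

\subsubsection*{\textup{[}The Controller\textup{]}} In slot~$1$, the controller receives $y_0-N$, due at once. In round~$r$, it either \emph{continues} with a letter $v_r$, or \emph{tests} some $(S,\beta)\in\mc{T}_{v_{r-1}}$. After a testing round, it receives nothing more. We regard $S$ as a set of data flows, with the old bank indexing the first state. We let $b^\omega:=U$ for $\omega\in S$, and $b^\omega:=V$ otherwise.

The controller's work falls due as in Table~\ref{Tab:round}. Its arrivals equal these amounts, except that $y_0+\eta$ and $y_0-\eta$ arrive in the two signal slots. Here $\eta\in(0,1]$ is a rational number that identifies the chosen letter or test.

All these services are finite-state, since every choice is revealed by an arrival. If $\mb{C}$ is a rational polytope, every constant can be chosen rational and computed from the game.

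\subsection{The Simulation Theorem}

In a testing round, call data flow $\omega$ \emph{compliant} if it exits in that round at $b^\omega$. When all data flows comply, the backlogs in $S$ are due at the high price and the others at the low price. The meter then stays within $B$ only if the test is passed. A flow that does not comply withholds $M^\omega$ units from an expensive slot and at worst adds them to a cheap one. The saving covers whatever harm it does elsewhere.

\begin{theorem}\label{T:simulation}
A first-slot schedule is feasible if and only if it leaves the data flows with backlogs $(z_0,z_1)$ that form a winning opening, and leaves every other flow with no backlog.
\end{theorem}

\section{Approximate Schedulability}\label{S:approx}

In this section, we ask what can be recovered by enlarging the region, and then return to Example~\ref{Ex:peak}.

\subsection{Enlarging the Region}

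The first result applies to arbitrary worst-case services.

\begin{theorem}\label{T:sqrt}
A system that passes the spectral test on $\mb{C}$ is schedulable on $6\sqrt{K}\,\mb{C}$. For every $K$, some system passes the test on some region $\mb{C}$ but is not schedulable on $s\mb{C}$ for any $s<\lfloor\sqrt K\rfloor/3$.
\end{theorem}

Smaller margins suffice for an algorithm that looks beyond the spectra.

\begin{theorem}\label{T:margin}
Let $\mb{C}$ be a rational polytope and $\varepsilon>0$ be rational. Consider a rational finite-state system in which $\bs{q}-\bs\psi(\bs{q})$ is uniformly bounded for every flow. An algorithm either certifies that the system is not schedulable on $\mb{C}$, or produces a finite-memory scheduler for it on $(1+\varepsilon)\mb{C}$.
\end{theorem}

The systems of Section~\ref{S:simulation} satisfy this boundedness condition. So the margin cannot be removed.

\subsection{Revisiting Example \ref{Ex:peak}}

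\begin{example}
Put flow~$1$ in class~$k$ and all unrestricted flows in class~$\ell$. Then $\varphi(y)=\min\{1,2-y\}$ on $[0,2]$. Before rescaling, we can take $y_-=1/2$, $y_0=3/2$, $p=0$, $p'=p''=1$, and $J=5$. Flow~$1$ is the meter, and asks only that its constant-rate traffic see a bounded backlog. By Theorem~\ref{T:main}, suitable finite-state services for the other flows make the feasible set an affine copy of a disk, or of any other enumerable set. By Theorem~\ref{T:undecidable}, no algorithm decides which systems this link can serve. If flow~$1$'s limit is lifted, Theorem~\ref{T:linear} applies, and every feasible set is again a polytope.
\end{example}

The same theorems apply to a $2\times2$ crossbar with one class per input-output pair, and to two processors shared by three classes that may each use one processor at a time. Which fixed regions remain decidable for min-plus services is left open.

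\appendix

\section{Proofs for Section \ref{S:dichotomy}}\label{A:dichotomy}

\subsubsection*{\textup{[}Deadlines\textup{]}} We use the min-plus bound of \cite{XA26} to assign deadlines. Consider a flow's work at cumulative level $u$, which arrives in the slot $a$ with $q_{a-1}<u\le q_a$. Its deadline is the least $j\ge a$ such that $u\le q_i+\lambda_{ij}$ for all $i<a$, or $\infty$ if there is none. Deadlines are known on arrival and are non-decreasing in $u$.

If $u\le\psi_j(\bs{q})$, the deadline is at most $j$, so meeting all deadlines guarantees the service. Work that arrives after slot~$i$ with deadline at most $j$ has $q_i<u\le q_i+\lambda_{ij}$. So there is at most $\lambda_{ij}$ of it.

\begin{proof}[Proof of Theorem~\ref{T:linear}]
During slots $i+1,\ldots,j$, each flow must be served at least $(\psi_j(\bs{q})-q_i)^+$. By convexity, the class totals served lie in $(j-i)\mb{C}$. The flows' arrivals can be chosen independently, so taking suprema gives (\ref{E:test}).

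Now let $\mb{C}$ be linear. The groups do not interact, so consider one group, and scale work so that all weights are $1$. Suppose that the test holds but EDF misses a deadline $j$. Ignore work with later deadlines, and let $i$ be the last time before $j$ with no backlog. The server is then full during slots $i+1,\ldots,j$. So more than $j-i$ units arrive after slot~$i$ with deadlines at most $j$, contradicting the test.

Next, fix the first slot's arrivals, and let $\hat\lambda_j^\omega$ be the supremum of $\psi_j^\omega$ over their continuations. Suppose that $d^\omega$ is served in slot~$1$. The spectral value of the remaining service over slots $2,\ldots,j$ is $(\hat\lambda_j^\omega-d^\omega)^+$, and its values over intervals that start later do not depend on $d^\omega$. So feasibility imposes validity of the schedule, conditions that do not involve it, and
\[
\sum_{\omega\in\Gamma}d^\omega\ge\sup_{j\ge1}\Big(\sum_{\omega\in\Gamma}\hat\lambda_j^\omega-(j-1)\Big)
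\]
for each subset $\Gamma$ of the group's flows. The term $j=1$ covers the work due in slot~$1$. These conditions define a polytope.

Finally, the test says that $\sum_{\omega\in\Gamma}(\psi_j^\omega-q_i^\omega)\le j-i$ for all $\Gamma$, all $i\le j$, and all arrivals. For each $\Gamma$, take two copies of the product of its flows' graphs. Weight an edge of the first copy by the total due minus the total arrival, and an edge of the second by the total due minus $1$. Join each node of the first copy to its twin by an edge of weight $0$. The test holds exactly when no walk from the initial node has positive weight, which the Bellman--Ford algorithm decides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:bend}]
Assume $K\ge2$, since otherwise $\mb{C}$ is linear. Let $x_{-k}$ be $x$ with coordinate $k$ deleted, and let $D_k$ be the interior of the corresponding projection of $\mb{C}$. On $D_k$, let $\varphi_k$ give the largest possible $x_k$. It is positive, concave, continuous, and non-increasing. A point $x$ is interior to $\mb{C}$ exactly when
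\begin{equation}\label{E:interior}
x_{-k}\in D_k\qquad\text{and}\qquad 0<x_k<\varphi_k(x_{-k}).
\end{equation}

Suppose that every $\varphi_k$ is affine on every axis-parallel segment in $D_k$. On any box in $D_k$, it is then a multilinear polynomial. Its Hessian is negative semidefinite with zero diagonal, and so vanishes. As $D_k$ is connected, $\varphi_k$ is affine. Its graph, $F_k$, therefore lies in a hyperplane $w^k\cdot x=1$, where $w^k\ge0$ and $w^k_k>0$. Near each point of $F_k$, the region coincides with the half-space $w^k\cdot x\le1$.

Let $w^k_\ell>0$ and $x\in F_k$. Slightly decreasing $x_\ell$ gives an interior point, while increasing it leaves $\mb{C}$. Hence $x\in F_\ell$, and $w^\ell=w^k$. The supports of the $w^k$ thus partition the classes, and their half-spaces define a linear region $\mb{P}\supseteq\mb{C}$. Any interior point of $\mb{P}$ can be reached from a small interior point of $\mb{C}$ by raising one coordinate at a time. By (\ref{E:interior}), each step stays interior to $\mb{C}$. So $\mb{C}=\mb{P}$.

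A non-linear region therefore has an axis-parallel segment in some $D_k$ on which $\varphi_k$ is not affine. This gives a bend. By continuity, it remains one when the fixed rates are perturbed to rationals.

For the unschedulable system, choose $y,y'$ with $2\varphi(\frac{y+y'}2)>\varphi(y)+\varphi(y')$. Give class~$\ell$ work $y$ and $y'$ in slots $1$ and $2$, and give the other classes, except $k$, their fixed rates in both slots, all due at once. Give class~$k$ work $2\varphi(\frac{y+y'}2)$, arriving in slot~$1$ and due in slot~$2$. The spectral test holds, but class~$k$ can receive only $\varphi(y)+\varphi(y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Theorem~\ref{T:games} gives a game, and Theorem~\ref{T:bend} gives a bend. By Theorem~\ref{T:simulation}, the resulting feasible set is an injective affine image of the winning openings. On a rational polytope, each step is computable. The proofs of those theorems do not use this one.

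For the converse, the joint arrival histories form a finitely branching tree. A causal scheduler assigns a schedule in a compact set to each node. Through any horizon $T$, its constraints are finitely many rational linear inequalities. Projecting them onto the first slot gives a computable rational polytope $\mb{F}_T$. By compactness of the product of the nodes' schedule sets, the feasible set is $\bigcap_T\mb{F}_T$. So it is enumerable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:undecidable}]
Given a Turing machine, list the inequalities $0\le\xi\le1$, and add $\xi\le-1$ if the machine halts. The system that Theorem~\ref{T:main} computes is schedulable exactly when the machine does not halt. This proves (1).

For (2), take disjoint recursively enumerable sets $A$ and $A'$ that no decidable set separates. Given $e$, list $0\le\xi\le1$. Add $\xi\le0$ if $e$ appears in $A$, and $\xi\ge1$ if it appears in $A'$. The resulting system is always schedulable. The affine map is computable, so a sufficiently accurate feasible schedule would give a number within $1/3$ of $\mb{G}$. Comparing this number with $1/2$ would separate $A$ from $A'$.
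\end{proof}

\section{A Proof for Section \ref{S:games}}

\begin{proof}[Proof of Theorem~\ref{T:games}]
We use Matiyasevich's theorem \cite{Matiyasevich93}: from a program enumerating a set of tuples of natural numbers, one can compute an integer polynomial $P$ such that a tuple is in the set exactly when it extends to a zero of $P$ in natural numbers.

Write the listed half-spaces as $\alpha\cdot\xi\le\gamma$ with integer coefficients. Apply the theorem to the natural tuples $(\alpha^+,\alpha^-,\gamma^+,\gamma^-)$ for which $\alpha=\alpha^+-\alpha^-$ and $\gamma=\gamma^+-\gamma^-$ give a listed half-space. Let $n$ be the vector of all of $P$'s variables, and put
\[
f_\xi(n):=\alpha\cdot\xi-\gamma-\Big(\sum_i n_i\Big)P(n)^2,\qquad \xi\in[0,1]^g.
\]
If $P(n)\ne0$, then $f_\xi(n)\le0$, because $\alpha\cdot\xi-\gamma\le\sum_in_i$. Hence
\begin{equation}\label{E:dioph}
\xi\in\mb{G}\iff f_\xi(n)\le0\text{ for all natural vectors }n.
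\end{equation}
The map $\xi\mapsto f_\xi$ is affine and injective, since the coefficient of $\alpha_i^+$ is $\xi_i$ plus a constant.

Fix a bound on the degrees of the $f_\xi$. Let $X$ be the cube of polynomials within this bound whose coefficients lie in $[-1,1]$. Let $T_1f(n):=f(n+e_1)/L$, and let $T_2$ shift the variables cyclically. For a large enough integer $L$, both maps send $X$ into $X$, and every $f_\xi/L$ lies in $X$. Define non-empty rational polytopes in $X\times X$ by
\[
\mb{X}_0:=\{(f_\xi/L,f_\xi/L)\mid\xi\in[0,1]^g\},\qquad
\mb{X}_v:=\{(f,T_vf)\mid f\in X,\ f(0)\le0\},\quad v=1,2.
\]
Words in $T_1$ and $T_2$ turn $f_\xi/L$ into polynomials whose constant terms are positive multiples of values $f_\xi(n)$, and every natural $n$ occurs. By (\ref{E:dioph}), play under these three constraints can continue forever exactly when $\xi\in\mb{G}$.

It remains to express the constraints as tests. Describe the polytopes by inequalities with integer coefficients of absolute value at most $W$, for some $W\ge1$. Encode each coefficient $x$ of a polynomial by $W$ copies of $(1+x)/2$ and $W$ copies of $(1-x)/2$. This is an injective affine map from $X$ to states.

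In every list, and for both states, include the tests that a copy of the first kind and a copy of the second kind, for the same coefficient, sum to at most $1$. A state's entries sum to $N/2$, and each such pair belongs to a perfect matching of such pairs. So all these tests are tight, and the state encodes a point of $X$.

Finally, a term $ax$ equals twice the sum of $|a|$ copies of the appropriate kind, minus $|a|$. Each defining inequality thus becomes a bound on a sum of distinct coordinates. The bound is non-negative because the polytopes are non-empty. If it exceeds $N$, it is redundant and can be dropped.
\end{proof}

\section{A Proof for Section \ref{S:simulation}}

\begin{proof}[Proof of Theorem~\ref{T:simulation}]
The nominal loads in Table~\ref{Tab:round} include $2m$ slots at $y_+$ and $2N+1$ slots at $y_-$. Since $h(y_0)=0$,
\begin{equation}\label{E:nominal}
\sum_t h(\hat y_t)=B,
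\end{equation}
where the sum runs from the signal slots through the second ramp.

\emph{Necessity.} Fix a scheduler that guarantees all the services. Suppose that every flow continues through rounds $1,\ldots,r-1$, with letters $v_1,\ldots,v_{r-1}$, and let $T$ be the slot preceding round~$r$. After slot~$T$, the controller has no backlog, and each data flow has a backlog $z^\omega\in[0,1]$. Write $z(S)$ for the sum over $S$, and $\Omega$ for the set of all data flows. By causality, these backlogs and $Q_T$ do not depend on what happens in round~$r$.

Class~$\ell$ has received $Ty_0+N$ units by slot~$T$. So
\[
D:=\sum_{t\le T}(y_t-y_0)=N-z(\Omega).
\]
Let $p_0\ge p'$ and $p_-\le p$ be subgradients of $h$ at $y_0$ and $y_-$. By (\ref{E:meter}),
\begin{equation}\label{E:QT}
Q_T\ge\max\{0,\,p_0D\}.
\end{equation}

Now let the controller test any $(S,\beta)\in\mc{T}_{v_{r-1}}$, and let all data flows comply. Let $u$ be the sum of $y_t-\hat y_t$ from the signal slots through $U$, and let $u':=y_V-y_-$. All work of the flows in $S$ is due by $U$, and all work of class~$\ell$ is due by $V$. Therefore,
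\[
u\ge z(S)-\beta,\qquad u+u'=z(\Omega)-N=-D.
\]
In the signal slots and in $U$, $h(y_t)\ge p_0(y_t-y_0)$. In the first ramp, the controller's work arrives and is due at once, so $y_t\ge y_+$. Convexity then gives $h(y_t)-h(y_+)\ge p_0(y_t-y_+)$. In $V$, $h(y_V)-h(y_-)\ge p_-u'$. In the vote slots and the second ramp, class~$\ell$ has no backlog and its arrivals are due at once, so $y_t=\hat y_t$.

By (\ref{E:meter}) and (\ref{E:nominal}), the meter's backlog after the second ramp is at least $Q_T+B+p_0u+p_-u'$. It cannot exceed $B$, so
\begin{equation}\label{E:key}
Q_T+(p_0-p_-)(z(S)-\beta)\le p_-D.
\end{equation}
For the test $(\Omega,N)$, this gives $Q_T\le p_0D$, so $D\ge0$. For the test $(\emptyset,0)$, it gives $Q_T\le p_-D$, so $D\le0$ by (\ref{E:QT}). Hence $D=Q_T=0$. Now (\ref{E:key}) says that $z(S)\le\beta$ for every test in $\mc{T}_{v_{r-1}}$.

In particular, each bank's backlogs sum to $N/2$ and form a state. The young bank receives nothing during a continuing round, so its backlogs cannot increase. Their sum is again $N/2$ after the round, so they are unchanged. The backlogs before round~$r$ can therefore be written as $(z_{r-1},z_r)$, where $z_r$ depends only on $v_1,\ldots,v_{r-1}$. This is a winning strategy. The case $r=1$ also shows that the meter has no backlog after slot~$1$. The controller and the fixed-rate flows have none either, since their work is due at once.

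\emph{Sufficiency.} Fix a winning opening and a strategy. Feed the strategy the controller's letters, using letter~$1$ from its testing round on. Each data flow has a \emph{plan}, defined as if it always continued:
\begin{itemize}
\item In slot~$1$, it is served down to its entry in $(z_0,z_1)$.
\item In the drain slot of a round $r$ in which it is old, it is served its entry in $z_{r-1}$, plus $J^3$.
\item In that round's load slot, it is served down to its entry in $z_{r+1}$.
\item In all other slots, it is not served.
\end{itemize}
Serve each data flow by its plan until it exits. Then serve its backlog in its exit slot, and its vote on arrival. Serve the controller and the fixed-rate flows exactly what falls due, and serve the meter as much as possible.

The data flows together receive at most $R$ in any slot, and nothing in the ramps. So $y_t\le y_+$, the schedules are valid, and (\ref{E:meter}) holds with equality. It remains to show that $Q_t\le B$.

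\emph{Before a testing round.} The plans and the controller's work sum to $y_0$ in every slot. Thus $y_t-y_0$ is the sum of the data flows' deviations from their plans, and $|y_t-y_0|\le R$. Deviations are non-negative in $U$, $V$, and the vote slots, and non-positive elsewhere.

Give each data flow an account $Q^\omega$, initially zero. Add $p''$ times each positive deviation, subtract $p'$ times the size of each negative one, and floor the result at zero. The slope bounds and induction give $Q_t\le\sum_\omega Q_t^\omega$.

An account is zero until the flow exits, and the exit adds at most $p''(M^\omega+2)$ in total. Hence
\[
Q_t\le2Np''(J^2+2)\le p''R\le B.
\]
The next drain slot in which the flow's bank is old subtracts at least $p'J^3\ge p''(J^2+2)$, which clears the account. So at the start of a round,
\begin{equation}\label{E:account}
Q^\omega=0\text{ if $\omega$ is young or has not exited,}\qquad Q^\omega\le p''(J+2)\text{ otherwise.}
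\end{equation}

\emph{During a testing round.} Let $Q$ be the meter's backlog at the start, and let $(S,\beta)$ be the test. The signal slots leave the backlog unchanged, and each ramp raises it by $m\,h(y_+)$. Each of the $4N+2$ slots between the ramps changes it by at most $H$. By (\ref{E:mB}), the floor in (\ref{E:meter}) is never active, and the backlog is largest at the end of the second ramp. By (\ref{E:nominal}), it suffices to prove that
\begin{equation}\label{E:goal}
Q+\sum_t\big(h(y_t)-h(\hat y_t)\big)\le0,
\end{equation}
where the sum runs over $U$, $V$, and the vote slots.

The planned states pass the test, so their slack, $s:=\beta-z(S)$, lies in $[0,N]$. If all data flows complied, we would have $y_U=y_0-s$ and $y_V=y_-+s$. These two slots would then contribute at most $-p's+ps\le0$ to the sum. A non-compliant flow raises the load above these values only by exiting at the other slot, and then by at most $2$. So it adds at most $2p''$.

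A compliant flow's vote slots contribute zero, and so does its account. For a non-compliant flow, the load in slot $(\omega,b^\omega)$ is $y_0-M^\omega$, and the load in its other vote slot is at most $y_-+M^\omega$. These contribute at most $-(p'-p)M^\omega$. The left side of (\ref{E:goal}) is therefore at most
\[
\sum_{\omega\text{ non-compliant}}\big(Q^\omega+2p''-(p'-p)M^\omega\big).
\]
By (\ref{E:J}) and (\ref{E:account}), a young flow's term is at most $2p''-5p''$, and an old flow's term is at most $p''(J+4)-5p''J$. Neither is positive, which proves (\ref{E:goal}).

\emph{After the second ramp.} The controller has no more work, so $y_t\le R<y_0$. Hence $h(y_t)\le0$, and the meter's backlog never rises again.
\end{proof}

\section{Proofs for Section \ref{S:approx}}

\begin{proof}[Proof of Theorem~\ref{T:sqrt}]
Rescale the classes so that the all-ones vector maximizes $\sum_k\log x_k$ over $\mb{C}$. First-order optimality gives $\sum_kx_k\le K$ on $\mb{C}$. Let $c_k$ be the largest value of $x_k$ on $\mb{C}$. Assign deadlines as in Appendix~\ref{A:dichotomy}. By the spectral test, the work that arrives after slot~$i$ with deadline at most $j$ is at most $c_k(j-i)$ in class~$k$, and at most $K(j-i)$ in total.

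In each slot, serve work greedily in deadline order, subject to a cap of $3c_k$ on each class~$k$ and a cap of $3K$ on the total. The class totals that are at most $3\sqrt K$ form a vector in $3\sqrt K\,\mb{C}$. There are fewer than $\sqrt K$ larger totals, and each by itself lies in $3\mb{C}$. So the schedule lies in $6\sqrt K\,\mb{C}$.

Suppose that a deadline $j$ is missed, and ignore work with later deadlines. Call a slot \emph{light} if less than $3K$ is served in it. A class that ends a light slot with backlog has been served $3c_k$ in that slot. In the final backlogged period of the class that misses, fewer than a third of the slots are therefore light. So there is a least $i<j$ such that at most a third of slots $i+1,\ldots,j$ are light.

If $i>0$, minimality implies that slot~$i$ is light. The classes with backlog after it thus satisfy $\sum c_k\le K$. Consider one such class~$k$, and let $i'<i$ be the last time it had no backlog. By minimality, more than a third of slots $i'+1,\ldots,i$ are light. In those slots, the class is served more than $c_k(i-i')$, out of at most $c_k(j-i')$. Its backlog after slot~$i$ is thus at most $c_k(j-i)$.

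So at most $K(j-i)$ is carried past slot~$i$, and at most $K(j-i)$ arrives later. But at least $\frac23(j-i)\cdot3K=2K(j-i)$ is served by slot~$j$. No work remains, a contradiction.

For the lower bound, let $n:=\lfloor\sqrt K\rfloor$. Use classes $(a,b)$ with $0\le a,b<n$, constrained by $\sum_a\max_bx_{ab}\le1$. Give any other class an independent unit capacity and no flows. For each $a$, cut the first $2^{n-1}$ slots into consecutive windows of length $2^a$. Class $(a,b)$ has one flow. In each window whose index is congruent to $b$ modulo $n$, it receives $2^a/3$ units in the first slot, due in the last.

Over an interval of length $L$, this flow's spectral value is zero if $2^a>L$, and at most $(L/n+2^a)/3$ otherwise. Summing these bounds over $a$ gives at most $(L+2L)/3=L$, so the spectral test holds. For each $a$, however, $\max_bx_{ab}$ must average at least $1/3$ over every window. Any schedule on $s\mb{C}$ therefore needs $s\ge n/3$.
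\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:margin}]
Let there be $n$ flows. Choose a rational $\delta>0$ such that all labels are multiples of $\delta$ and $(n\delta,\ldots,n\delta)\in\varepsilon\mb{C}$. Given a scheduler on $\mb{C}$, round each cumulative service down to a multiple of $\delta$. The result still lies between $\bs\psi(\bs{q})$ and $\bs{q}$. Each flow's service in any slot grows by at most $\delta$, so the rounded scheduler is valid on $(1+\varepsilon)\mb{C}$.

Schedulers on $(1+\varepsilon)\mb{C}$ that serve multiples of $\delta$ and guarantee all the services are the winning strategies of a safety game. Its position records each flow's node, its value of $q_t-\psi_t$, and its backlog. By boundedness, finitely many safe positions are reachable, so the game can be solved. A win gives a finite-memory scheduler on $(1+\varepsilon)\mb{C}$. A loss shows that no scheduler exists on $\mb{C}$.
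\end{proof}

\end{document}
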